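# Posterior Consistency for the Discrepancy of a Misspecified Parametric Model, and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage Bayesian update of De Blasi and Walker (2013), in which a misspecified parametric density is multiplied by a transformed Gaussian process. Their theorem gives $L_1$-convergence of the correction function, which does not control the Kullback–Leibler discrepancy. We work on a compact cube and assume that the best parametric density is continuous and positive and that the parametric posterior concentrates uniformly around it. With the logistic, Laplace or exponential link, we prove that this discrepancy, finite or infinite, is estimated consistently for every sampling distribution and every continuous Gaussian prior of full support. When it is finite, the correction function converges in the norm of $L\log L$. For the logistic link, unless the prior is restricted, finiteness cannot be dropped and no stronger Orlicz norm can be used. For this link we also determine which divergences are estimated consistently under all such priors.

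**Keywords:** Bayesian nonparametrics, Cut posterior, Gaussian process, Kullback–Leibler divergence, Posterior consistency, Stein's identity

## 1 Introduction

We consider independent observations from a distribution $F_0$ on $I=[0,1]^d$ and a family of densities $\{f_\theta,\ \theta\in\Theta\}$ which need not contain the truth. Let $\theta_0$ maximize $\int\log f_\theta\,dF_0$. When $F_0$ has a density $f_0$, the lack of fit is described by the correction function $C_0=f_0/f_{\theta_0}$ and summarized by a discrepancy

$$D_{g,0}=\int_I g(C_0(x))\,f_{\theta_0}(x)\,dx .$$

Throughout, $g:(0,\infty)\to[0,\infty)$ is convex, $g(1)=0$ and $g(0)=g(0+)$. De Blasi and Walker (2013) estimate these objects through

$$f_{\theta,W}(x)=f_\theta(x)\,C(x;\theta,W),\qquad C(x;\theta,W)=\frac{W(x)}{\int_I W(s)f_\theta(s)\,ds},\tag{1}$$

where $W=\Psi(Z)$ for a Gaussian process $Z$ and a link $\Psi$. The discrepancy is then estimated by the posterior law of

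$$D_g(\theta,W)=\int_I g(C(x;\theta,W))\,f_\theta(x)\,dx .$$

The leading case is $g(t)=t\log t-t+1$, which gives the Kullback–Leibler divergence that defines $\theta_0$. In this case we write $D(\theta,W)$ and $D_0$, with $D_0=\infty$ if $F_0$ has no density.

The main result of De Blasi and Walker (2013), their Theorem 2, states that $C(\cdot;\theta,W)$ converges to $C_0$ in $L_1$. It holds for $d=1$, a regular parametric family, a continuous positive $f_0$, and any Gaussian prior of full support. It leaves open whether $D(\theta,W)$ converges to $D_0$. Indeed, a spike of height $T$ and mass $(\log T)^{-1/2}$ is negligible in $L_1$ and yet contributes about $(\log T)^{1/2}$ to the discrepancy.

For fixed $\theta$ and $\Psi=\exp$, (1) is the prior of Leonard (1978) and Lenk (1988). Its consistency and Hellinger rates were obtained by Tokdar and Ghosh (2007) and van der Vaart and van Zanten (2008a). Moss and Rousseau (2024) give a general contraction theorem for two-stage, or cut, posteriors and derive $L_1$ rates from it. Stronger norms are treated by Giné and Nickl (2011) and Castillo (2014), and functionals such as the entropy by Castillo and Rousseau (2015). These results give more than consistency, but they need regularity of the true density and quantitative conditions on the prior.

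In this paper we ask only that the prior have full support, and we find how far the theorem of De Blasi and Walker can be taken. Under two assumptions on the parametric part, which are weaker than theirs, we prove the following.

- With the logistic, Laplace or exponential link, $D(\theta,W)\to D_0$ for every $F_0$. If $D_0<\infty$, then $C(\cdot;\theta,W)\to C_0$ in $L\log L$ (Theorem 1).
- With the logistic link and any $F_0$ with $D_0=\infty$, some prior of full support makes $C(\cdot;\theta,W)$ collapse to zero along a subsequence. So $D_0<\infty$ is necessary even for $L_1$-consistency under all such priors (Theorem 2).
- With the logistic link and a continuous positive $f_0\ne f_{\theta_0}$, $D_g$ is consistent under all such priors if and only if $g(t)\lesssim 1+(t-1)\log t$ (Corollary 1).

Extending $L_1$-consistency to the case $D_0<\infty$ is routine. The contribution lies in the convergence of the discrepancy and in the converse statements. Spikes like the one above cost only $o(n)$ in log-likelihood, so the usual consistency arguments do not exclude them. We use instead the Gaussian integration by parts formula of Stein (1981) under the posterior. See Rosa (2026) for a use of Stein's method in semiparametric Bernstein–von Mises theorems.

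Section 2 describes the update and the prior. Section 3 gives a finite-sample bound on the posterior mean of the discrepancy. Section 4 proves consistency, Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Posterior Updating

Write $X_{1:n}$ for the data and $\Pi$ for the law of $Z$. The update has two stages:

$$\pi(d\theta\mid X_{1:n})\propto\pi(d\theta)\prod_{i=1}^nf_\theta(X_i),\qquad 
\Pi(dz\mid\theta,X_{1:n})\propto\Pi(dz)\prod_{i=1}^nC(X_i;\theta,\Psi(z)).\tag{2}$$

The resulting joint law is $\Pi(\cdot\mid X_{1:n})$. We use $E$ for prior expectation, $E_{n,\theta}$ for expectation under $\Pi(\cdot\mid\theta,X_{1:n})$, and $F_0^n$ for expectation over the data. We write $Fh=\int h\,dF$ and let $\mathbb P_n$ be the empirical measure. The distributions $F_\theta$ and $F_{\theta,W}$ have densities $f_\theta$ and $f_{\theta,W}$. The symbol $\lesssim$ denotes inequality up to a constant factor.

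Let $K$ be the Kullback–Leibler divergence, so that $D(\theta,W)=K(F_{\theta,W},F_\theta)$ and $D_0=K(F_0,F_{\theta_0})$. With $\mathcal C(I)$ the space of continuous functions, the Donsker–Varadhan formula (Dupuis and Ellis 1997, Lemma 1.4.3) reads

$$K(F,G)=\sup_{\phi\in\mathcal C(I)}\{F\phi-\log Ge^{\phi}\}.\tag{3}$$

Put $\ell=\log\Psi$. We consider two conditions on the link.

L1) $\Psi$ is positive, strictly increasing and differentiable, $\Psi(-\infty)=0$, and $\ell'\le m$ for a constant $m$.

L2) $\Psi$ is the logistic cdf, the Laplace cdf, or the exponential function.

Condition L1) is the one used by De Blasi and Walker, except that $\Psi$ need not be bounded. It gives

$$\|\log C(\cdot;\theta,\Psi(z))-\log C(\cdot;\theta,\Psi(z'))\|_\infty\le2m\|z-z'\|_\infty .\tag{4}$$

In particular, $|\log C(x;\theta,\Psi(z))|\le2m\|z\|_\infty$.

Condition L2) implies L1) with $m=1$. Direct calculation shows that, under L2), $\ell'$ is nonincreasing and $2$-Lipschitz, and that

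$$R(u)=\ell(u)-u\,\ell'(u)$$

is bounded and Lipschitz. The two cdfs also satisfy $0\le1-\ell'\le\Psi\le1$, while $\ell'\equiv1$ for the exponential.

A *Gaussian prior* will always mean the law of a centered Gaussian random element $Z$ of $\mathcal C(I)$. Let $\sigma$ be its covariance, $\bar\sigma^2=\max_x\sigma(x,x)$, and $\mathbb H$ its reproducing kernel Hilbert space. Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of $\mathbb H$ and $\mathcal C(I)$. We use the following standard facts, see van der Vaart and van Zanten (2008b) and Ledoux and Talagrand (1991).

- The support of $\Pi$ is the closure of $\mathbb H$. *Full support* means that this closure is $\mathcal C(I)$.
- The variable $\|Z\|_\infty$ has all exponential moments.
- For any orthonormal basis $(h_j)$ of $\mathbb H$, $Z=\sum_j\xi_jh_j$ with independent standard normal $\xi_j$. The series converges in sup norm, almost surely and in mean square, and $\sum_jh_j(x)^2=\sigma(x,x)$.
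- With $\Phi$ the normal cdf, Borell's inequality states that $\Pi(r\mathbb H_1+\eta\mathbb B_1)\ge\Phi\big(r+\Phi^{-1}(\Pi(\eta\mathbb B_1))\big)$.

## 3 Bounds via Integration by Parts

Assume L2) and fix an orthonormal basis $(h_j)$ of $\mathbb H$. By Dini's theorem,

$$\kappa_n=\inf_{J\ge0}\Big\{\frac Jn+3\sup_{x\in I}\sum_{j>J}h_j(x)^2\Big\}\to0 .$$

The next result bounds the discrepancy by the average log-likelihood, with no assumption on the data.

**Proposition 1.** *Under L2), for every Gaussian prior, every $\theta$ and every sample,*

$$E_{n,\theta}D(\theta,W)\le E_{n,\theta}\Big[\mathbb P_n\log C(\cdot;\theta,W)+(F_{\theta,W}-\mathbb P_n)R(Z)\Big]+\kappa_n .$$

*Proof.* For $h\in\mathcal C(I)$ define

$$\nu(h)=(F_{\theta,W}-\mathbb P_n)\big(\ell'(Z)h\big),$$

so that $|\nu(h)|\le2\|h\|_\infty$. Since $\log C(\cdot;\theta,W)$ and $\ell(Z)$ differ by a constant,

$$D(\theta,W)-\mathbb P_n\log C(\cdot;\theta,W)=(F_{\theta,W}-\mathbb P_n)\ell(Z)=\nu(Z)+(F_{\theta,W}-\mathbb P_n)R(Z).$$

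It therefore suffices to prove $E_{n,\theta}\nu(Z)\le\kappa_n$.

Let $\partial_j$ denote differentiation in $\xi_j$. The log-likelihood in the second stage of (2) has derivative $-n\nu(h_j)$. Let $H$ be either $\xi_j$ or $\nu(h_j)$, both of which are Lipschitz in $\xi_j$. Integration by parts in $\xi_j$ gives

$$E_{n,\theta}[\xi_jH]=E_{n,\theta}[\partial_jH]-nE_{n,\theta}[H\nu(h_j)].$$

All terms are integrable and the boundary terms vanish, because the likelihood is at most $e^{2n\|Z\|_\infty}$.

Taking $H=\xi_j$ yields

$$E_{n,\theta}[\xi_j\nu(h_j)]=\frac{1-E_{n,\theta}\xi_j^2}{n}\le\frac1n .\tag{5}$$

Next take $H=\nu(h_j)$. Differentiating the measure $F_{\theta,W}$ produces the variance of $\ell'(Z)h_j$ under $F_{\theta,W}$, which is at most $F_{\theta,W}h_j^2$. The difference quotients of $\ell'$ lie in $[-2,0]$, so differentiating $\ell'(Z)$ contributes at most $2\mathbb P_nh_j^2$. Hence

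$$E_{n,\theta}[\xi_j\nu(h_j)]+nE_{n,\theta}[\nu(h_j)^2]\le E_{n,\theta}\big[(F_{\theta,W}+2\mathbb P_n)h_j^2\big].\tag{6}$$

Sum (5) over $j\le J$ and (6) over $J<j\le N$ to obtain

$$E_{n,\theta}\,\nu\Big(\sum_{j\le N}\xi_jh_j\Big)\le\frac Jn+3\sup_x\sum_{j>J}h_j(x)^2 .$$

The likelihood is square integrable under the prior, so the left side tends to $E_{n,\theta}\nu(Z)$ as $N\to\infty$. □

## 4 Asymptotics

From now on the data are i.i.d. from $F_0$. We make two assumptions on the parametric part.

A1) $f_{\theta_0}$ is continuous and positive on $I$.

A2) For every $\delta>0$, $\Pi\{\|\log(f_\theta/f_{\theta_0})\|_\infty>\delta\mid X_{1:n}\}\to0$ in probability.

Both follow from the hypotheses of De Blasi and Walker (2013): use their A1), their A3), and their Theorem 1, which is due to Kleijn and van der Vaart (2012). They also hold, for any $F_0$, if $\Theta$ is compact, $f_\theta(x)$ is positive and jointly continuous, $\pi$ has full support and $\theta_0$ is unique (Berk 1966).

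We say that a function of $(\theta,W)$ *converges in posterior probability* to $y\in[0,\infty]$ if every neighborhood of $y$ has posterior mass tending to one in $F_0^n$-probability.

To shorten the notation, put $\mu=F_{\theta_0}$ and, for $z\in\mathcal C(I)$,

$$\iota_z=\mu\Psi(z),\qquad C_z=\Psi(z)/\iota_z,\qquad dF_z=C_z\,d\mu,\qquad\Lambda_n(z)=\prod_{i=1}^nC_z(X_i).$$

Under L1), every positive continuous function is a multiple of some $\Psi(z)$. Hence (3) gives

$$\sup_{z\in\mathcal C(I)}F_0\log C_z=D_0 .\tag{7}$$

If $D_0<\infty$, then $K(F_0,F_z)=D_0-F_0\log C_z$.

By A2) there are $\delta_n\to0$ such that the posterior mass of $U_n=\{\theta:\|\log(f_\theta/f_{\theta_0})\|_\infty\le\delta_n\}$ tends to one in probability. As in De Blasi and Walker (2013), comparing normalizing constants gives, for $\theta\in U_n$,

$$\|\log C(\cdot;\theta,\Psi(z))-\log C_z\|_\infty\le\delta_n,\qquad
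\Pi(dz\mid\theta,X_{1:n})\le e^{2n\delta_n}\frac{\Lambda_n(z)\,\Pi(dz)}{E\Lambda_n(Z)} .\tag{8}$$

**Lemma 1.** *Assume L1). Let $z^\circ$ be in the support of the prior and $c<F_0\log C_{z^\circ}$. Almost surely, $E\Lambda_n(Z)\ge e^{nc}$ for all large $n$, and*

$$\sup_{\theta\in U_n}\Pi\{\mathbb P_n\log C_Z\le c\mid\theta,X_{1:n}\}\to0 .$$

*Proof.* Choose $c<c'<F_0\log C_{z^\circ}$. Integrate over a small ball about $z^\circ$, using (4) and the strong law, to get $E\Lambda_n(Z)\ge e^{nc'}$ eventually. By (8) the displayed probability is then at most $e^{2n\delta_n-n(c'-c)}$. □

The next proposition combines the remaining-mass argument of Barron et al. (1999) with the usual Rademacher bound for a ball of $\mathbb H$ (Bartlett and Mendelson 2002). It does not assume full support, which will matter in Section 5.

**Proposition 2.** *Assume L1) and $D_0<\infty$. Let $0<\eta\le1$, and let the support of the Gaussian prior contain some $z^\circ$ with $K(F_0,F_{z^\circ})<\eta^2/8$. Put*

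$$S_n=\eta\sqrt n\,\mathbb H_1+\eta\mathbb B_1,\qquad G_n=\{z\in S_n:\mathbb P_n\log C_z\ge D_0-\eta\}.$$

*Then, almost surely,*

$$\sup_{\theta\in U_n}E_{n,\theta}\big[(1+\|Z\|_\infty)\mathbf 1(Z\notin G_n)\big]\to0 .\tag{9}$$

*For Lipschitz $\chi:\mathbb R\to\mathbb R$, the variable $\Delta_n(\chi)=\sup_{z\in S_n}|(\mathbb P_n-F_0)\chi(z)|$ satisfies*

$$F_0^n\Delta_n(\chi)\le(4\bar\sigma+2)\,\mathrm{Lip}(\chi)\,\eta .\tag{10}$$

*Finally, $K(F_0,F_z)\le\eta+\Delta_n(\ell)$ on $G_n$, and for every $\epsilon>0$,*

$$\limsup_nF_0^n\,\Pi\{K(F_0,F_Z)>\epsilon\mid X_{1:n}\}\le\{1+m(4\bar\sigma+2)\}\,\eta/\epsilon .\tag{11}$$

*Proof.* Borell's inequality gives $\Pi(S_n^c)\le e^{-0.4\eta^2n}$ for large $n$. By Hölder's inequality, $\int_{S_n^c}(1+\|z\|_\infty)\,d\Pi\lesssim e^{-0.3\eta^2n}$. The ratio $\Lambda_n(z)/\prod_iC_0(X_i)$ has mean at most one, and $\mathbb P_n\log C_0\to D_0$ almost surely. Markov's inequality and the Borel–Cantelli lemma therefore give, eventually,

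$$\int_{S_n^c}(1+\|z\|_\infty)\Lambda_n(z)\,d\Pi\le e^{n(D_0-\eta^2/4)} .$$

The same integral over $S_n\setminus G_n$ is $\lesssim e^{n(D_0-\eta)}$. By Lemma 1, $E\Lambda_n(Z)\ge e^{n(D_0-\eta^2/8)}$ eventually. Now (8) gives (9).

For (10), removing the term $\eta\mathbb B_1$ changes $\Delta_n(\chi)$ by at most $2\,\mathrm{Lip}(\chi)\eta$. Let $\varepsilon_i$ be independent random signs. By symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12), the mean of the remaining supremum is at most $4\,\mathrm{Lip}(\chi)$ times the mean of

$$\sup_{h\in\eta\sqrt n\,\mathbb H_1}\Big|\frac1n\sum_i\varepsilon_ih(X_i)\Big|=\frac{\eta}{\sqrt n}\Big\|\sum_i\varepsilon_i\sigma(X_i,\cdot)\Big\|_{\mathbb H}.$$

The latter mean is at most $\eta\bar\sigma$.

On $G_n$ we have $F_0\log C_z\ge D_0-\eta-\Delta_n(\ell)$, which is the stated bound on $K(F_0,F_z)$. Then (11) follows from (9), (10) and Markov's inequality. □

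When $D_0=\infty$, Proposition 2 is unavailable. We use instead the fact that the normalized score $\nu(h)$ of Section 3 is small.

**Lemma 2.** *Assume L2). For each $h\in\mathbb H$, $E_{n,\theta}[\nu(h)^2]\to0$, uniformly in the data and in $\theta\in U_n$.*

*Proof.* We may take $h=h_1$. By (6),

$$nE_{n,\theta}[\nu(h)^2]\le3\|h\|_\infty^2+2\|h\|_\infty E_{n,\theta}|\xi_1| .$$

So it is enough to show that $E_{n,\theta}\xi_1^2=o(n^2)$.

Let $\mathrm{osc}_r(z)=\sup_{|x-y|\le r}|z(x)-z(y)|$. Restricting the integral $\iota_z$ to a ball of radius $r$ about $x$ gives $\log C_z(x)\le\mathrm{osc}_r(z)+c_r$, where $c_r<\infty$ by A1). The Gaussian concentration inequality for suprema yields

$$\log E\Lambda_n(Z)^2\le2nc_r+2nE\,\mathrm{osc}_r(Z)+2n^2\sup_{|x-y|\le r}\mathrm{Var}(Z(x)-Z(y)).$$

The last supremum tends to zero with $r$, so $E\Lambda_n(Z)^2\le e^{o(n^2)}$. Also $E\Lambda_n(Z)\ge e^{-2nE\|Z\|_\infty}$ by Jensen's inequality. By (8) and the Cauchy–Schwarz inequality, $E_{n,\theta}e^{\xi_1^2/8}\le e^{o(n^2)}$. Another application of Jensen's inequality finishes the proof. □

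For a Young function $\Upsilon:[0,\infty)\to[0,\infty)$, let $\|h\|_\Upsilon=\inf\{\lambda>0:\int_I\Upsilon(|h|/\lambda)\,dx\le1\}$ be the Orlicz norm. The choice $\Upsilon(t)=t\log(1+t)$ gives the norm of $L\log L$. Note that $D_0<\infty$ if and only if $F_0$ has a density and $C_0\in L\log L$. We can now state the main result.

**Theorem 1.** *Assume A1) and A2), and let the prior be any Gaussian prior of full support. The following limits hold in posterior probability.*

*(a) Under L1), if $D_0<\infty$, then $K(F_0,F_{\theta,W})\to0$ and $\int_I|C(x;\theta,W)-C_0(x)|\,dx\to0$.*

*(b) Under L2), for every distribution $F_0$,*
$$D(\theta,W)\to D_0\in[0,\infty].$$

*(c) Under L2), if $D_0<\infty$, then*
$$\|C(\cdot;\theta,W)-C_0\|_{L\log L}\to0,$$
*and $D_g(\theta,W)\to D_{g,0}$ whenever $g(t)\lesssim1+t\log(1+t)$. If in addition $f_0$ is bounded away from zero, then $D_g(\theta,W)\to D_{g,0}$ whenever*
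$$g(t)\lesssim1+(t-1)\log t,\qquad t>0.\tag{12}$$

*Proof.* (a) By (7) and full support, Proposition 2 applies for every $\eta\in(0,1]$. Thus $K(F_0,F_Z)\to0$ by (11). For $\theta\in U_n$ we have $K(F_0,F_{\theta,W})\le K(F_0,F_Z)+2\delta_n$. The $L_1$ statement follows from Pinsker's inequality, (8) and A1).

(b) Suppose first that $D_0<\infty$. Fix $\eta$ and let $\theta\in U_n$. When $Z\in G_n$,

$$\mathbb P_n\log C(\cdot;\theta,W)\le D_0+\Delta_n(\ell)+\delta_n,$$

and, by Pinsker's inequality,

$$\|f_{\theta,W}-f_0\|_1\le\rho_n:=\{2(\eta+\Delta_n(\ell)+2\delta_n)\}^{1/2}.$$

When $Z\notin G_n$, the integrand on the right side of Proposition 1 is at most $2\|Z\|_\infty+2\|R\|_\infty$. Hence (9) gives, almost surely and uniformly on $U_n$,

$$E_{n,\theta}D(\theta,W)\le D_0+\Delta_n(\ell)+\Delta_n(R)+\|R\|_\infty\rho_n+o(1),$$

$$E_{n,\theta}\|f_{\theta,W}-f_0\|_1\le\rho_n+o(1).$$

Since $\eta$ is arbitrary, (10) shows that, uniformly on $U_n$,

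$$E_{n,\theta}D(\theta,W)\le D_0+o_P(1),\qquad E_{n,\theta}\|f_{\theta,W}-f_0\|_1=o_P(1).\tag{13}$$

Given $\epsilon>0$, choose a continuous $\phi$ with $F_0\phi-\log\mu e^\phi\ge D_0-\epsilon$. By (3),

$$D(\theta,W)\ge D_0-\epsilon-\delta_n-\|\phi\|_\infty\|f_{\theta,W}-f_0\|_1 .$$

Thus $E_{n,\theta}(D_0-D(\theta,W))_+=o_P(1)$. Together with (13), this gives $E_{n,\theta}|D(\theta,W)-D_0|=o_P(1)$ uniformly on $U_n$, as required.

Now let $D_0=\infty$ and fix $M>0$. The functional in (3) is unchanged by adding a constant to $\phi$, and $\mathbb H$ is dense. So there is $h\in\mathbb H$ with $h\le0$ and $F_0h-\log\mu e^h>M+1$. Since $\ell'(Z)h\ge h$, (3) gives, for $\theta\in U_n$,

$$\begin{aligned}D(\theta,W)&\ge F_{\theta,W}h-\log F_\theta e^h\\
&\ge\mathbb P_nh-\log\mu e^h-\delta_n+\nu(h)-\|h\|_\infty F_{\theta,W}(1-\ell'(Z)).\end{aligned}\tag{14}$$

The term $\nu(h)$ tends to zero in posterior probability by Lemma 2. For the exponential link the last term vanishes.

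For the two cdfs, $C_Z\le1/\iota_Z$, while $\mathbb P_n\log C_Z\to\infty$ by (7) and Lemma 1. Hence $\iota:=F_\theta W\to0$ in posterior probability. Split the integral $F_{\theta,W}W$ according to whether $C(\cdot;\theta,W)$ exceeds $\iota^{-1/2}$. As $F_{\theta,W}\log_+C(\cdot;\theta,W)\le D(\theta,W)+1$, we get

$$F_{\theta,W}(1-\ell'(Z))\le F_{\theta,W}W\le\sqrt\iota+\frac{2(D(\theta,W)+1)}{\log(1/\iota)} .$$

So the last term of (14) is negligible on $\{D(\theta,W)\le M\}$. Since $\mathbb P_nh\to F_0h$, (14) forces the posterior mass of this event to zero.

(c) By A2), (a) and (b), it suffices to prove the limits along any deterministic sequence $(\theta_j,W_j)$ such that

$$\|\log(f_{\theta_j}/f_{\theta_0})\|_\infty\to0,\qquad K(F_0,F_{\theta_j,W_j})\to0,\qquad D(\theta_j,W_j)\to D_0 .$$

Write $C_j=C(\cdot;\theta_j,W_j)$ and $g_1(t)=t\log t-t+1\ge0$. Then $C_j\to C_0$ in measure and $\mu g_1(C_j)\to\mu g_1(C_0)<\infty$. By Scheffé's lemma, the functions $g_1(C_j)$ converge in $L_1$, so they are uniformly integrable.

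For each $\lambda>0$,

$$\lambda|C_j-C_0|\log(1+\lambda|C_j-C_0|)\lesssim1+g_1(C_j)+g_1(C_0).$$

Vitali's theorem gives convergence in $L\log L$. It also gives $D_g(\theta_j,W_j)\to D_{g,0}$ when $g\lesssim1+g_1$.

Finally, let $\inf f_0>0$, and put $f_j=f_{\theta_j,W_j}$ and $g_2(t)=t-1-\log t\ge0$. Then $F_0\,g_2(f_j/f_0)=K(F_0,F_{\theta_j,W_j})\to0$, so $g_2(f_j/f_0)\to0$ in $L_1(\mu)$. Moreover $\log_+(1/C_j)\lesssim1+g_2(f_j/f_0)$. Under (12) we therefore have $g(C_j)\lesssim1+g_1(C_j)+g_2(f_j/f_0)$, and Vitali's theorem applies again. □

**Remark 1.** Part (a) contains Theorem 2 of De Blasi and Walker (2013). If $\Theta$ is a single point with uniform density and $\Psi=\exp$, part (b) concerns the ordinary posterior of the Leonard–Lenk prior. It says that this posterior estimates the differential entropy, finite or not, consistently at every density on $I$.

## 5 Counterexamples

In this section $\Psi$ is the logistic cdf, the link used in the illustrations of De Blasi and Walker, and A1) and A2) are in force. The priors will be sums of finite-dimensional blocks of rapidly decreasing size, each of which misleads the posterior at one sample size. Constructions that work along a subsequence in this way go back to Freedman (1963).

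**Lemma 3.** *Let $O_1,O_2,\ldots$ be open subsets of $\mathcal C(I)$. Let $\mathcal V$ be a nonempty family of finite-dimensional subspaces such that, for every $V\in\mathcal V$:*

*(i) the functions $\phi$ with $V+\mathbb R\phi\in\mathcal V$ are dense in $\mathcal C(I)$;*

*(ii) for every $k$ there is $V'\in\mathcal V$ containing $V$ such that each Gaussian prior with support $V'$ and $\bar\sigma\le1$ satisfies $\limsup_nF_0^n\Pi(Z\notin O_k\mid X_{1:n})<1/k$.*

*Then there are a Gaussian prior of full support and $n_k\uparrow\infty$ such that, in probability,*

$$\Pi\{\|\log C(\cdot;\theta,W)-\log C_z\|_\infty<\log2\text{ for some }z\in O_k\mid X_{1:n_k}\}\to1 .$$

*Proof.* Fix a dense sequence $(\phi_k)$, a space $V_0\in\mathcal V$, and $n_0=1$. At stage $k$, enlarge $V_{k-1}$ by (i) so that it contains a function within $1/k$ of $\phi_k$. Then apply (ii) to obtain $V_k$.

Let $Y_k$ be a centered Gaussian element with support $V_k$, independent of the earlier ones. Scale it so that

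$$\sup_x\mathrm{Var}\,Y_k(x)\le2^{-k},\qquad E\exp(2kn_{k-1}\|Y_k\|_\infty)\le\exp(2^{-k}).$$

Let $\Pi_k$ be the law of $Z_k=Y_1+\cdots+Y_k$, which has support $V_k$. Choose $n_k>n_{k-1}$ with $F_0^{n_k}\Pi_k(O_k^c\mid X_{1:n_k})<1/k$.

Since $\sum_kE\|Y_k\|_\infty<\infty$, the sum $Z=\sum_kY_k$ is a Gaussian element of $\mathcal C(I)$. Its support contains every $V_k$ and is therefore full.

The variable $\zeta=2n_k\|Z-Z_k\|_\infty$ is independent of $Z_k$ and satisfies $Ee^{k\zeta}\le e$. Hence

$$Ee^\zeta\le e,\qquad Ee^{-\zeta}\ge e^{-1},\qquad E[e^\zeta\mathbf 1(\zeta>1/2)]\le e^{1-(k-1)/2}.$$

By (4), the likelihoods of $Z$ and $Z_k$ at sample size $n_k$ differ by a factor of at most $e^\zeta$. So, for every $\theta$,

$$\Pi\{Z_k\notin O_k\text{ or }\zeta>1/2\mid\theta,X_{1:n_k}\}\le e^2\big\{\Pi_k(O_k^c\mid\theta,X_{1:n_k})+e^{-(k-1)/2}\big\}.$$

The first stage of (2) does not depend on the Gaussian prior. The right side, integrated over $\theta$ and the data, thus tends to zero. Outside this event and for $\theta\in U_{n_k}$, (4) and (8) give $\|\log C(\cdot;\theta,W)-\log C_{Z_k}\|_\infty\le1/2+\delta_{n_k}$, which is eventually less than $\log 2$. □

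**Theorem 2.** *Assume A1) and A2), and let $\Psi$ be the logistic cdf.*

*(a) If $D_0=\infty$, there is a Gaussian prior of full support under which*
$$\int_I\min\{1,C(x;\theta,W)\}\,dx\to0$$
*in posterior probability along a subsequence of sample sizes.*

*(b) Let $f_0\ne f_{\theta_0}$ be continuous and positive, and let $g$ violate (12). There is a Gaussian prior of full support under which $D_g(\theta,W)\to\infty$ in posterior probability along a subsequence, although $D_{g,0}<\infty$.*

*Proof of (a).* Let $O_k=\{z:\mu\min(1,C_z)<1/k\}$, and let $\mathcal V$ consist of the finite-dimensional spaces of polynomials that contain the constants. Condition (i) of Lemma 3 is Weierstrass's theorem, so it suffices to verify (ii).

Fix $V\in\mathcal V$, put $\epsilon=1/k$, and take a polynomial $q\notin V$ with $\|q\|_\infty=1$. There is $\Gamma<\infty$ such that

$$\|v\|_\infty+|t|\le\Gamma\sup_S|v+tq|\qquad\text{for all }v\in V,\ t\in\mathbb R,\ \mu(S)\ge\epsilon/4 .\tag{15}$$

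Otherwise compactness of the unit sphere would give a nonzero polynomial vanishing on a set of positive measure. Define

$$B=2\log\frac{16}{\epsilon^2},\quad M=\log\frac{24}\epsilon,\quad A=\Gamma\max(2M,8B),\quad B'=\log\frac{16}\epsilon+2\Gamma B .$$

By (3), there are continuous $\phi$ with $\mu e^\phi=1$ and $F_0\phi$ arbitrarily large. Approximating $\phi_+$ from above, we find a polynomial $p\ge0$ with

$$\mu e^p\le3,\qquad\tfrac34F_0p>B'+2A+\log3 .\tag{16}$$

Set $V'=V+\mathbb R(p+Aq)$. We claim that

$$\log C_z\le B'+p/4\qquad\text{for all }z=v+t(p+Aq)\in V'\setminus O_k .\tag{17}$$

If $\iota_z\ge\epsilon/16$, this follows from $C_z\le1/\iota_z$. Suppose that $\iota_z<\epsilon/16$, and let

$$S=\{\epsilon/2\le C_z\le8/\epsilon,\ p\le M\}.$$

Since $z\notin O_k$, we have $\mu(C_z\ge\epsilon/2)\ge\epsilon/2$. Two applications of Markov's inequality then give $\mu(S)\ge\epsilon/4$.

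On $S$ we have $\Psi(z)\le1/2$, so $z\le0$. As $\ell'\ge1/2$ on the negative axis, $z$ oscillates by at most $B$ on $S$. Let $c$ be a value of $z$ on $S$. Then $|v-c+tAq|\le B+|t|M$ on $S$, and (15) together with $A\ge2\Gamma M$ gives

$$\|v-c\|_\infty+|t|A\le2\Gamma B .$$

In particular $|t|\le1/4$, so $|z-c|\le2\Gamma B+p/4$ on $I$. Since $\ell$ is $1$-Lipschitz and $C_z\le8/\epsilon$ on $S$, (17) follows.

On the other hand, take $z^\circ=p+Aq-c'\in V'$ and let $c'\to\infty$. Then, uniformly on $I$,

$$\log C_{z^\circ}\to p+Aq-\log\mu e^{p+Aq}\ge p-2A-\log3 .$$

By (16), $F_0\log C_{z^\circ}>B'+F_0p/4$ for large $c'$. Lemma 1, (17) and the strong law for $p$ show that the posterior mass of $V'\setminus O_k$ tends to zero. □

*Proof of (b).* Let $g_*(t)=\min_{t/2\le s\le2t}g(s)$ and $O_k=\{z:\mu g_*(C_z)>k\}$. It again suffices to verify the conditions of Lemma 3. The idea is to add a direction which improves the fit but carries a narrow spike or well.

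*Step 1: the family $\mathcal V$.* The function $C_0$ is continuous and nonconstant. Choose a small closed ball $I'\subset I$ on which $C_0$ is nonconstant and strictly below $\max_IC_0$. Put $w=\log C_0$ and, on $I'$,

$$r_\iota=w-\log(1-\iota C_0),\qquad0\le\iota\le1/\max_IC_0 .$$

Write $[v]$ for the class of $v|_{I'}$ in $\mathcal C(I')$ modulo constants. The set $\mathcal R$ of all $[r_\iota]$ is compact and does not contain $0$.

Let $\mathcal V$ consist of the finite-dimensional spaces $V$ on which $v\mapsto[v]$ is injective and for which $[V]\cap\mathcal R=\emptyset$. It contains $\{0\}$. For $V\in\mathcal V$ we have $V+\mathbb R\phi\in\mathcal V$ whenever $[\phi]$ lies outside the $\sigma$-compact set $[V]+\mathbb R\mathcal R$. That set has dense complement by Baire's theorem, and the surjection $\phi\mapsto[\phi]$ is open. This proves (i).

Fix $V\in\mathcal V$. Since $w=r_0$, a basis of $V$, the function $w$ and the constant $1$ are linearly independent on $I'$.

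*Step 2: the new direction.* As (12) fails, one of two cases occurs along a sequence $T\to\infty$. All limits in Steps 2–4 are along this sequence, and constants do not depend on $T$.

- Case $+$: $\omega=g(T)/(T\log T)\to\infty$. Put $\gamma=\min(\omega,\log T)^{-1/4}$ and $a=T^{-2}$.
- Case $-$: $\omega=g(1/T)/\log T\to\infty$. Put $\gamma=0$ and $a=1/(\sqrt\omega\log T)$.

Let $L=2\log T/(1-\gamma)$. Take a continuous $b:I\to[0,1]$ which vanishes on $I'$ and satisfies $\mu(b=1)=a$ and $\mu(b>0)\le2a$. With the sign given by the case, define

$$\phi=w+e_T\pm Lb-2L,\qquad V_T=V+\mathbb R\phi .$$

By (i), we may choose $e_T$ with $\|e_T\|_\infty\le1/T$ so that $V_T\in\mathcal V$.

The function $z=(1-2\gamma)\phi$ tends to $-\infty$ uniformly, so

$$\log C_z=(1-2\gamma)(w\pm Lb)-\log\mu e^{(1-2\gamma)(w\pm Lb)}+o(1).$$

The integral on the right tends to one. In case $+$ this uses $ae^{(1-2\gamma)L}=e^{-\gamma L}\to0$. Also $LF_0b\lesssim La\to0$. Therefore

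$$k_T:=\inf_{z\in V_T}K(F_0,F_z)\to0 .$$

*Step 3: every good fit uses the new direction.* Let $z=v+t\phi\in V_T$ satisfy $K(F_0,F_z)\to0$, along the sequence or a subsequence. Put $c=-2tL-\log\iota_z$. We claim that

$$(v,t,c)\to(0,1,0).\tag{18}$$

Inverting the logistic link gives

$$\log C_z-\log(1-\iota_zC_z)=v+t(w+e_T\pm Lb)+c .\tag{19}$$

By Pinsker's inequality, $C_z\to C_0$ in measure. Pass to a subsequence on which $\iota_z\to\iota$. Then $\iota C_0\le1$, and the left side of (19) tends to $r_\iota$ in measure on $I'$.

The triple $(v,t,c)$ is bounded. Otherwise, dividing (19) by its norm and passing to a limit would contradict the linear independence in Step 1. Any limit $(\bar v,\bar t,\bar c)$ satisfies $\bar v+\bar tw+\bar c=r_\iota$ on $I'$, and $\bar t\ne0$ because $V\in\mathcal V$. Hence $|\log\iota_z|=|2tL+c|\to\infty$, so $\iota=0$ and $r_\iota=w$. This proves (18).

Consequently $\Psi(z)\le1/T$ on $I$ for large $T$, and uniformly on $I$,

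$$\log C_z=v+t(w\pm Lb)+c+O(1/T).\tag{20}$$

Put $\eta_T=(8k_T)^{1/2}+1/T$. By (18), the set

$$\mathcal K_T=\{z\in V_T:K(F_0,F_z)\le\sqrt{\eta_T}\}$$

is compact for large $T$. In particular, the infimum $k_T$ is attained.

*Step 4: minimizers have a large discrepancy.* Let $z=v+t\phi$ be any minimizer. In case $-$, (20) gives $C_z\le1/(2T)$ on $\{b=1\}$ for large $T$. Therefore $\mu g_*(C_z)\ge a\,g(1/T)=\sqrt\omega$.

In case $+$, (20) gives $1\ge F_z(b=1)\gtrsim e^{(t-1+\gamma)L}$. Hence $1-t\ge\gamma/2$ for large $T$. The derivative of $K(F_0,F_z)$ in the direction $\phi-z\in V_T$ vanishes, that is,

$$(F_0-F_z)\big[(1-\Psi(z))(\phi-z)\big]=0 .$$

Here $\Psi(z)\le1/T$ and $\|\phi-z\|_\infty\lesssim L$. Moreover, $\phi-z$ equals $\log(C_0/C_z)+Lb+O(1/T)$ up to an additive constant. It follows that

$$\int_I(C_0-C_z)\log\frac{C_0}{C_z}\,d\mu\le L\,F_z(b>0)+O(L/T).\tag{21}$$

The integrand is nonnegative. On $I'$, (20) gives $\log(C_z/C_0)=v+(t-1)w+c+O(1/T)$, which tends to zero uniformly. By linear independence, its $L_2(I')$ norm is $\gtrsim\gamma$. So the left side of (21) is $\gtrsim\gamma^2$, and $F_z(b>0)\gtrsim\gamma^2/\log T$.

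Since $F_z(b>0,\ C_z\le2T)\le4/T$, we obtain $F_z(C_z>2T)\gtrsim\gamma^2/\log T$. Convexity gives $g_*(s)=g(s/2)\ge s\,g(T)/(2T)$ for $s>2T$. Hence

$$\mu g_*(C_z)\gtrsim\omega\gamma^2\ge\sqrt\omega .$$

In both cases, all minimizers lie in $O_k$ once $T$ is large.

*Step 5: the posterior.* Fix $T$ so large that this holds, that $\mathcal K_T$ is compact, and that $7\sqrt{\eta_T}<1/k$. Take a Gaussian prior with support $V_T$ and $\bar\sigma\le1$. Applying (11) with $\eta=\eta_T$ and $\epsilon=\sqrt{\eta_T}$ gives

$$\limsup_nF_0^n\Pi(Z\notin\mathcal K_T\mid X_{1:n})<1/k .$$

The compact set $\mathcal K_T\setminus O_k$ contains no minimizer. By (4) and the strong law, $\mathbb P_n\log C_z\to F_0\log C_z$ uniformly on it. Lemma 1, with $z^\circ$ a minimizer, shows that its posterior mass tends to zero. This proves (ii) with $V'=V_T$. □

**Remark 2.** The norm in Theorem 1(c) cannot be strengthened. Let $\Upsilon$ be a Young function with $\limsup_{t\to\infty}\Upsilon(t)/(t\log t)=\infty$, and let $f_0$ be as in Theorem 2(b). Then $g(t)=\Upsilon((t-\max C_0)_+)$ violates (12), and $g(C)\le\Upsilon(|C-C_0|)$. For the resulting prior, $\|C(\cdot;\theta,W)-C_0\|_\Upsilon$ does not tend to zero. In particular, consistency can fail in $L_p$ for any $p>1$, even though $W$ is bounded.

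Call $D_g$ *consistent* if $D_g(\theta,W)\to D_{g,0}$ in posterior probability.

**Corollary 1.** *Let $\Psi$ be the logistic cdf.*

*(a) Assume A1) and A2), and let $f_0\ne f_{\theta_0}$ be continuous and positive. Then $D_g$ is consistent under every Gaussian prior of full support if and only if (12) holds.*

*(b) Let $g\not\equiv0$ and $g(0)<\infty$. Then $D_g$ is consistent under every Gaussian prior of full support, for all families and densities satisfying A1) and A2), if and only if*

$$0<\liminf_{t\to\infty}\frac{g(t)}{t\log t}\le\limsup_{t\to\infty}\frac{g(t)}{t\log t}<\infty .$$

*Proof.* Part (a) combines Theorems 1(c) and 2(b).

In (b), sufficiency follows from Theorem 1(c) if $D_0<\infty$. If $D_0=\infty$, it follows from Theorem 1(b), since $g_1\lesssim1+g$. The upper condition is necessary by Theorem 2(b).

Suppose that the lower condition fails. Choose $t_j$ with $\log t_j\ge2^{j+1}$ and $g(t_j)\le2^{-j}t_j\log t_j$, and let the family consist of the uniform density alone. Let $f_0=t_j$ on disjoint sets of measure $1/(t_j\log t_j)$, $j\ge1$, and let $f_0$ be constant elsewhere. Then $D_0=\infty$ and $D_{g,0}<\infty$.

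Put $g_\infty=\lim_{t\to\infty}g(t)/t$. As $g$ is not affine, $g(t)<g(0)+tg_\infty$ for $t>0$. Thus $D_{g,0}<g(0)+g_\infty$.

Under the prior of Theorem 2(a), $C(\cdot;\theta,W)$ tends to zero in measure along a subsequence, while its integral equals one. For any $0<s<1<T$ this gives $D_g(\theta,W)\ge g(s)+g(T)/T-o(1)$ along that subsequence. For small $s$ and large $T$, $g(s)+g(T)/T$ exceeds $D_{g,0}$, so $D_g$ is not consistent. □

## 6 Conclusions

The update (2) was designed to measure how far a parametric family is from the truth. Under A1), A2) and L2), it does so consistently in the Kullback–Leibler sense, whatever the sampling distribution and the Gaussian prior of full support.

With the logistic link, other familiar divergences do not share this property. The chi-squared discrepancy can diverge at a continuous positive density. The Hellinger and total variation discrepancies are consistent when $D_0<\infty$, but can fail otherwise.

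The counterexamples use specially constructed covariances and say nothing against any standard kernel. We have not given rates of convergence. For links that satisfy L1) but not L2), such as the Cauchy cdf, only part (a) of Theorem 1 is proved.
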